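\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newcommand{\Y}{\mathbf{Y}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\Ks}{K^\star}
\newcommand{\ts}{t^\star}
\newcommand{\mus}{\mu^\star}
\newcommand{\that}{\widehat{t}}
\newcommand{\Ahat}{\widehat{\mathcal{A}}}
\newcommand{\Imin}{I_{\min}^\star}
\newcommand{\Jmin}{J_{\min}^\star}
\newcommand{\PP}{\mathbb{P}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{A Short Proof of Consistency for the Lasso Estimator of Block
Boundaries in Block Wise Constant Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the consistency theorem of Brault,
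Chiquet and L\'evy-Leduc for their Lasso estimator of the block boundaries of a
noisy block wise constant matrix. The proof compares two fixed rectangles, one
on each side of a true boundary. It needs no case analysis on the positions of
the estimators, no maximal inequality over intervals and no error bound for the
fitted values. It also gives a finite-sample bound, allows the number of blocks
to grow, and relaxes the conditions on the penalty and on the jumps by a factor
equal to the smallest side of a block.
\end{abstract}

\section{Introduction}

A HiC experiment produces a large matrix of contact counts between genomic
positions, in which interacting regions show up as blocks. To locate the
boundaries of these blocks, or change-points, Brault, Chiquet and L\'evy-Leduc
\cite{bcl2016} write the mean matrix as the double cumulative sum of a sparse
matrix, which they estimate by the Lasso; see also \cite{bcl2017}. Their main
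theorem \cite[Proposition~1]{bcl2016} says that if the right numbers of row and
column change-points are selected, then the $k$th estimated change-point is
close to the $k$th true one, for all $k$.

The method and its analysis extend the one-dimensional work of Harchaoui and
L\'evy-Leduc \cite{hl2010}. The proof in \cite{bcl2016} follows the $k$th
estimated change-point, which creates three difficulties. Firstly, this point
could lie beyond a neighbouring true change-point, so four configurations have
to be distinguished. Secondly, the noise is summed over intervals with a random
end, which calls for a maximal inequality. Thirdly, the errors of the fitted
block means have to be bounded.

Another point of view, known as screening, only asks that each true
change-point have \emph{some} estimated change-point nearby. Results of this
type appear in \cite{hl2010} and, for autoregressive models, in
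\cite[Theorem~2]{ss2017}. Lin, Sharpnack, Rinaldo and Tibshirani
\cite[Theorem~8]{lsrt2016} deduce screening from an $\ell_2$ error bound, since
a fit that is constant around a true jump must have a large error. Zhang
\cite{zhang2019} locates change-points through an entrywise error bound for the
one-dimensional fused Lasso. In these last two approaches most of the work lies
in the error bound, which moreover needs a large enough penalty. The theorem of
\cite{bcl2016} states no lower bound on the penalty.

Our goal is to prove that theorem by screening, with no error bound at all. At
a true boundary, we take the difference between the sums over two adjacent
non-random rectangles of equal size. For the residuals of the Lasso, this
contrast is always small. For a fit that misses the boundary, it is exactly
zero, whatever the fitted values are. A boundary can therefore be missed only if
the contrast of the data is small, and this is a tail event for one fixed sum of
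independent variables.

The ingredients are classical. The bound on residual sums is the
Karush--Kuhn--Tucker inequality, which \cite{hl2010,bcl2016} also apply on both
sides of a change-point. Looking at a window on which the fit is constant is the
idea behind the screening results above. The contrast is the usual Haar, or
moving sum, statistic \cite{ek2018}. Passing from screening to consistency by
counting is standard; see \cite{fryzlewicz2026} for a recent instance. Our
contribution is to combine them so that the fitted values cancel and the three
difficulties disappear.

Section~\ref{sec:framework} recalls the model and states the results, and
Section~\ref{sec:conclusion} concludes. The proofs, which rely on none of the
results cited above, are in Appendix~\ref{sec:proofs}.

\section{Statistical framework}\label{sec:framework}

\subsection{Statistical modeling}

We use the index $d=1$ for rows and $d=2$ for columns. The true change-points
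are integers $\ts_{d,1},\dots,\ts_{d,\Ks_d}$ with
\[
1=\ts_{d,0}<\ts_{d,1}<\dots<\ts_{d,\Ks_d}<\ts_{d,\Ks_d+1}=n+1 .
\]
One observes the $n\times n$ matrix $\Y=\U+\E$, where $\E$ is the noise and
\[
U_{i,j}=\mus_{k,\ell}\qquad\text{for }\ \ts_{1,k-1}\le i<\ts_{1,k},\quad
\ts_{2,\ell-1}\le j<\ts_{2,\ell}.
\]
The means, the change-points and their numbers may all depend on $n$.

Write $\TT$ for the $n\times n$ matrix with $T_{i,j}=1$ if $j\le i$ and
$T_{i,j}=0$ otherwise. Given $\lambda_n\ge0$, let $\widehat{\B}$ be the
minimizer over $n\times n$ matrices of the strictly convex function
\begin{equation}\label{eq:crit}
\Phi(\B)=\sum_{i,j}\bigl(\Y-\TT\B\TT^\top\bigr)_{i,j}^2
+\lambda_n\sum_{i,j}|B_{i,j}|.
\end{equation}
This is the criterion of \cite{bcl2016}, written without vectorization. The
fitted matrix $\widehat{\U}=\TT\widehat{\B}\TT^\top$ has entries
\begin{equation}\label{eq:fit}
\widehat{U}_{i,j}=\sum_{a\le i}\,\sum_{b\le j}\widehat{B}_{a,b}.
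\end{equation}
Let $\Ahat_1$ be the set of indices of the nonzero rows of $\widehat{\B}$, and
$\Ahat_2$ that of its nonzero columns. The estimated change-points
$\that_{d,1}<\that_{d,2}<\cdots$ are the elements of $\Ahat_d$. As in
\cite{bcl2016}, this definition does not exclude the index~$1$. All statements
and proofs below remain the same if that index is discarded, since none of the
windows $(\ts_{d,k}-h,\ts_{d,k}+h)$ that we use contains it.

\subsection{Theoretical results}

Denote by
\[
\Imin=\min_{d\in\{1,2\}}\ \min_{0\le k\le\Ks_d}(\ts_{d,k+1}-\ts_{d,k})
\]
the smallest side of a block, and by $\Jmin$ the smallest of the jumps
$|\mus_{k+1,\ell}-\mus_{k,\ell}|$ and $|\mus_{k,\ell+1}-\mus_{k,\ell}|$ between
two blocks sharing a side. The assumptions are those of \cite{bcl2016}, limits
being taken as $n\to\infty$.

\begin{itemize}
\item[(\textbf{A1})] The $E_{i,j}$ are iid and centered, and
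$\mathbb{E}[\exp(\nu E_{1,1})]\le\exp(\beta\nu^2)$ for some constant $\beta>0$
and every real $\nu$.
\item[(\textbf{A2})] $\lambda_n/(n\delta_n\Jmin)\to0$.
\item[(\textbf{A3})] $(\delta_n)$ is positive and non-increasing,
$\delta_n\to0$, and $n\delta_n(\Jmin)^2/\log n\to\infty$.
\item[(\textbf{A4})] $\Imin\ge n\delta_n$.
\end{itemize}

\begin{proposition}[Brault, Chiquet and L\'evy-Leduc]\label{prop:consist}
Suppose that (A1)--(A4) hold and that
$\PP(|\Ahat_1|=\Ks_1,\ |\Ahat_2|=\Ks_2)\to1$. Then
\[
\PP\Bigl(\max_{1\le k\le\Ks_d}\bigl|\that_{d,k}-\ts_{d,k}\bigr|\le n\delta_n
\ \text{ for } d=1 \text{ and } d=2\Bigr)\to1 .
\]
\end{proposition}

The proposition follows by counting from a single lemma, which bounds the
probability of missing a given boundary. The lemma assumes nothing about the
number of estimated change-points.

\begin{lemma}\label{lem:miss}
Suppose that (A1) holds. Let $h$ be an integer such that $1\le h\le\Imin$ and
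$4\lambda_n\le h\Imin\Jmin$. Then, for $d\in\{1,2\}$ and $1\le k\le\Ks_d$,
\[
\PP\Bigl(\Ahat_d\cap(\ts_{d,k}-h,\ \ts_{d,k}+h)=\emptyset\Bigr)
\le2\exp\Bigl(-\frac{h\Imin(\Jmin)^2}{32\beta}\Bigr).
\]
\end{lemma}

Both statements are proved in Appendix~\ref{sec:proofs}.

\begin{remark}
The proof gives errors smaller than $n\delta_n/2$, with the explicit
probability bound \eqref{eq:union}. It uses (A2) and (A3) only through the
weaker conditions
\[
8\lambda_n\le n\delta_n\Imin\Jmin\ \text{ for large } n,
\qquad
\frac{n\delta_n\Imin(\Jmin)^2}{\log(1+\Ks_1+\Ks_2)}\to\infty .
\]
The factor $\Imin$ is gained by summing over $\Imin$ rows, where
\cite{bcl2016} uses the last row only.
\end{remark}

\begin{remark}
Lemma~\ref{lem:miss} holds, with the same proof, for an $n_1\times n_2$ matrix.
So does Proposition~\ref{prop:consist}, with accuracy $n_d\delta_{n_1,n_2}$ in
direction $d$, provided that (A2)--(A4) hold for $d=1,2$ with $n_d$ and
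$\delta_{n_1,n_2}$ in place of $n$ and $\delta_n$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The consistency theorem of \cite{bcl2016} comes down to one contrast per true
boundary. Only two properties of the estimator are used: its residual sums over
lower right rectangles are at most $\lambda_n/2$ in absolute value, and its fit
does not change between estimated boundaries. The hypothesis on the numbers of
selected change-points, which is part of the original statement and which we do
not study here, serves only to label them.

\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:miss}]
Transposing $\Y$ transposes $\widehat{\B}$, so we may take $d=2$. Put
$t=\ts_{2,k}$ and $m=\Imin$. For an $n\times n$ matrix $\mathbf{M}$, define the
contrast
\[
\Delta(\mathbf{M})=\sum_{i=n-m+1}^{n}
\Bigl(\,\sum_{j=t-h}^{t-1}M_{i,j}-\sum_{j=t}^{t+h-1}M_{i,j}\Bigr).
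\]
Since $m,h\le\Imin$, the two rectangles lie in the adjacent blocks
$(\Ks_1+1,k)$ and $(\Ks_1+1,k+1)$. Hence
\begin{equation}\label{eq:signal}
|\Delta(\U)|\ge mh\Jmin .
\end{equation}

For $1\le b\le n$, let
$S_b=\sum_{i=n-m+1}^n\sum_{j=b}^n(Y_{i,j}-\widehat{U}_{i,j})$, and let
$S_{n+1}=0$. By \eqref{eq:fit}, adding $\varepsilon$ to $\widehat{B}_{n-m+1,b}$
adds $\varepsilon$ to the entries of $\widehat{\U}$ that occur in $S_b$ and
leaves the others unchanged. This cannot decrease \eqref{eq:crit}, so
\[
0\le-2\varepsilon S_b+n^2\varepsilon^2+\lambda_n|\varepsilon| .
\]
Dividing by $|\varepsilon|$ and letting $\varepsilon\to0$ from each side gives
$|S_b|\le\lambda_n/2$. Therefore
\begin{equation}\label{eq:residual}
|\Delta(\Y-\widehat{\U})|=|S_{t-h}-2S_t+S_{t+h}|\le2\lambda_n\le mh\Jmin/2 .
\end{equation}

Suppose now that $\Ahat_2\cap(t-h,t+h)=\emptyset$. By \eqref{eq:fit}, the
columns $t-h,\dots,t+h-1$ of $\widehat{\U}$ are then equal, so
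$\Delta(\widehat{\U})=0$ and $\Delta(\Y-\widehat{\U})=\Delta(\U)+\Delta(\E)$.
By \eqref{eq:signal} and \eqref{eq:residual}, this forces
\[
|\Delta(\E)|\ge mh\Jmin/2 .
\]
But $\Delta(\E)$ is a sum of $2mh$ distinct entries of $\E$, with non-random
positions and signs. By (A1) and Markov's inequality applied to
$\exp(\pm\nu\Delta(\E))$, the last event has probability at most
$2\exp(2mh\beta\nu^2-\nu mh\Jmin/2)$ for every $\nu\ge0$. The choice
$\nu=\Jmin/(8\beta)$ gives the stated bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:consist}]
Take $h=\lceil n\delta_n/2\rceil$. Then $1\le h\le\Imin$ by (A4), and
$4\lambda_n\le h\Imin\Jmin$ for large $n$ by (A2). By Lemma~\ref{lem:miss},
outside an event of probability at most
\begin{equation}\label{eq:union}
2(\Ks_1+\Ks_2)\exp\Bigl(-\frac{n\delta_n\Imin(\Jmin)^2}{64\beta}\Bigr),
\end{equation}
there is for each $d$ and each $1\le k\le\Ks_d$ a point $s_{d,k}\in\Ahat_d$ with
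\[
|s_{d,k}-\ts_{d,k}|\le h-1<n\delta_n/2 .
\]
As $\Ks_1+\Ks_2\le2n$ and $\Imin\ge1$, the bound \eqref{eq:union} tends to zero
by (A3).

By (A4), consecutive true change-points are at least $n\delta_n$ apart, so
$s_{d,1}<\dots<s_{d,\Ks_d}$. With probability tending to one we also have
$|\Ahat_d|=\Ks_d$ for $d=1,2$. These points are then all the elements of
$\Ahat_d$, in increasing order, which means that $\that_{d,k}=s_{d,k}$ for every
$k$.
\end{proof}

\end{document}
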